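# Adaptive Algorithms with Memory in the Data Quantizer

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the data in the LMS update pass through a memoryless quantizer, some persistently exciting inputs cause divergence. We ask whether a deterministic quantizer with memory can prevent this. Inputs are bounded by one, step sizes are small, and stability is local (global if the error function is linear). We construct a causal one-bit quantizer with unlimited memory that gives exponential stability for every persistently exciting input, and a finite-state three-level quantizer under which no input causes divergence. For odd filter length $N\ge3$ and any finite alphabet containing $\pm1$, we then determine when finite-state quantizers can make each prescribed excitation level $\alpha$ sufficient for stability of the averaged system, on periodic inputs of unrestricted period. This is possible exactly when the alphabet contains zero or the quantizer sees at least $N-1$ samples ahead. For fixed $N$, the memory required is then of order $\log(1/\alpha)$ bits. Otherwise there is a destabilizing input whose condition number is bounded independently of the number of states. For even $N\ge4$ the same classification holds, except that lookahead $N-2$ is left open.**

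## I. Introduction

Many variants of the least mean square (LMS) algorithm replace the data in the parameter update by a coarsely quantized copy. The signed regressor algorithm keeps one bit, and it can diverge on inputs for which LMS converges [2]. Sethares [1] showed that the fault is generic: with three or more taps, essentially every nonlinear function applied to each sample is destabilized by some periodic input. That analysis assumes the data function to be memoryless, and mentions functions with memory as a possible extension. This paper asks whether the counterexample survives when the assumption is dropped. Can a quantizer use its memory to make the excitation condition of LMS sufficient again? If so, what resources does it need?

The known remedies are of other kinds. Fine quantization is safe when the excitation is large compared with the quantization error [3], so the word length must grow as the excitation weakens. Random dither makes a quantizer linear in the mean [5]–[7], which gives probabilistic guarantees for inputs independent of the dither. Error feedback [8] compresses the product of data and error after that product has been formed. Linear filtering of the regressor is analyzed in [4]. Here the alphabet is fixed, the quantizer is deterministic and sees only the input, and the input is arbitrary.

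With unlimited memory, we find that one bit per sample suffices for every persistently exciting input (Theorem 2). With finite memory, the answer depends on whether the quantizer can output zero (Theorem 1) and on how far it can look ahead (Theorem 3). A quantizer with neither a zero nor enough lookahead fails at a condition number that no amount of finite memory can raise (Theorem 5).

The constructions have a simple interpretation. A causal quantizer cannot stop future samples from correlating with its errors, but it can keep its output uncorrelated with past samples. The excitation matrix is then triangular, and its eigenvalues ignore the entries that the quantizer cannot control. Finite memory leaves small rounding errors in this structure. A zero level lets the quantizer stay silent until it has a gain that outweighs them.

Several ingredients are borrowed. Adapting with a linear prediction residual is a known way to accelerate LMS [9]. The energy estimate in Lemma 3 is the one used for the perceptron [10], and the rule in Theorem 3 is greedy vector balancing [11], also used for quantization in [12]. To our knowledge, the resulting worst-case stability theorems and their converses are new.

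Section II states the problem, and Section III collects three tools. Section IV constructs the stable quantizers. Section V gives the counterexamples and the classification. Section VI returns to the examples, and Section VII concludes.

## II. Problem Formulation

Let $x_k\in[-1,1]$ be the input and let $q_k$ be its quantized version, taken from a finite alphabet $\mathcal A\subset[-1,1]$. For a filter with $N\ge2$ taps, put
$$X_k=(x_k,\dots,x_{k-N+1})^T,\qquad Q_k=(q_k,\dots,q_{k-N+1})^T.$$
As in [1], the parameter error in the absence of disturbances obeys
$$W_{k+1}=W_k-\mu\,Q_k\,g(X_k^TW_k),\qquad k\ge0. \tag{2.1}$$
The error function satisfies $g(0)=0$ and has a positive derivative at zero. Absorbing a constant into the step size $\mu>0$, we take $g'(0)=1$.

An *encoder* with *lookahead* $D\ge0$ consists of a state set $S$, an initial state, and a rule
$$(q_k,s_{k+1})=\Phi(s_k,x_{k+D}). \tag{2.2}$$
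No regularity is required of $\Phi$. We set $x_k=0$ for $k<0$, start the encoder at time $-D$, and regard earlier outputs as zero. The encoder is *finite-state* if $S$ is finite, and its memory is then $\log_2|S|$ bits.

For $0<\alpha\le1$, the input is *$(\alpha,T)$-exciting* if
$$\frac1T\sum_{k=m}^{m+T-1}X_kX_k^T\ge\alpha I \tag{2.3}$$
for all $m\ge0$. It is *persistently exciting* (PE) if this holds for some $\alpha$ and $T$. This is the usual condition for exponential convergence of LMS [13].

*Example 1 (Signed Regressor):* The rule $q_k=\operatorname{sgn}x_k$ has one state and $D=0$. Throughout, $\operatorname{sgn}0=1$.

*Example 2 (One-Bit Circuits):* A comparator with hysteresis, a comparator dithered by a shift register sequence, and a fixed-point one-bit sigma-delta modulator are finite-state encoders with $\mathcal A=\{-1,1\}$ and $D=0$.

*Example 3 (Multibit Quantizers):* Equally spaced levels from $-1$ to $1$ include zero if their number is odd (midtread) and omit it if their number is even (midrise). Either alphabet may be combined with digital noise shaping.

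## III. Background

Norms are Euclidean for vectors and spectral for matrices. We write $\sigma(M)$ for the least real part of an eigenvalue of $M$, and $\langle\cdot\rangle$ for the average of a periodic sequence.

### A. Cycles and Averaging

A *cycle* of a finite-state encoder is a periodic solution $(s_k,x_k,q_k)$ of (2.2) through states reachable from the initial state. Every eventually periodic input leads to a cycle, and every cycle arises in this way. Its correlation and excitation matrices are
$$R=\langle X_kX_k^T\rangle,\qquad M=\langle Q_kX_k^T\rangle.$$
Over a period $n$, the linearization of (2.1) at the origin is $I-\mu nM+O(\mu^2)$. Thus, for all small $\mu$, the origin is locally exponentially stable if $\sigma(M)>0$ and unstable if $\sigma(M)<0$. This is the test of [1].

We say that the encoder *serves level $\alpha$* if $\sigma(M)>0$ on every cycle with $R\ge\alpha I$, whatever its period. It does so *with a margin* if the infimum of $\sigma(M)$ over these cycles is positive.

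### B. Splicing

A finite-state encoder has a nonempty set $S_0$ of reachable states which no input can leave, and within which any state can be steered to any other. To obtain one, take a minimal nonempty reachable set that is closed under all inputs.

Given finitely many cycles in $S_0$ and positive weights $\lambda_j$ with sum one, run the $j$th cycle for a whole number of periods lasting $\lambda_jn+O(1)$ steps. Join these runs into one closed path by fixed steering inputs. The joints affect only a bounded number of terms in the averages. Letting $n\to\infty$ shows that *every convex combination of the pairs $(R,M)$ of cycles in $S_0$ is a limit of such pairs.*

### C. Perturbation of a Singular Matrix

*Lemma 1:* Let $E\subset\mathbb R^N$ be a subspace and let $\Pi$ be the orthogonal projector onto $E^\perp$. Suppose that $M_0$ vanishes on $E^\perp$ and maps $E$ onto itself, with an inverse there of norm at most $\kappa>0$. If $Z$ is real and
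$$\operatorname{tr}(\Pi Z)<-4N\kappa\|Z\|^2,$$
then $\sigma(M_0+Z)<0$.

*Proof:* Multiplying both matrices by $\kappa$, assume $\kappa=1$. Since $|\operatorname{tr}(\Pi Z)|\le N\|Z\|$, the hypothesis gives $\|Z\|<1/4$. On the circle $|\lambda|=1/2$, the resolvent $G=(\lambda-M_0)^{-1}$ has norm at most 2. Hence
$$\|(\lambda-M_0-Z)^{-1}-G-GZG\|\le16\|Z\|^2.$$
The sum of the eigenvalues of $M_0+Z$ inside the circle is
$$\frac1{2\pi i}\oint\lambda\operatorname{tr}(\lambda-M_0-Z)^{-1}\,d\lambda.$$
Both $G-\Pi/\lambda$ and $G^2-\Pi/\lambda^2$ are analytic in the disc. So $G$ contributes zero, $GZG$ contributes $\operatorname{tr}(\Pi Z)$, and the remainder contributes at most $4N\|Z\|^2$ in modulus. The sum is therefore negative. ∎

## IV. Persistence of Excitation for Quantizers with Memory

### A. A Triangular Stability Condition

In this section, unmarked sums run over $m\le k<n$, and $\nu=\nu(m,n)=\sum|q_k|$.

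*Lemma 2:* Let $0<\delta\le1$, $\rho=\delta/(8N)$ and $B\ge0$. Suppose that $q_k\in\{-1,0,1\}$ and that, for all $0\le m<n$,
$$\sum q_kx_k\ge\delta\nu-B,\qquad \Big|\sum q_kx_{k-j}\Big|\le\rho^N\nu+B\quad(1\le j<N). \tag{4.1}$$
Then there are positive $\mu^*,K,r_0$, depending only on $N,\delta,B,g$, such that
$$\|W_n\|\le K e^{-\mu\delta\nu(m,n)/4}\,\|W_m\| \tag{4.2}$$
whenever $\mu<\mu^*$ and $\|W_m\|\le r_0$. For linear $g$ one may take $r_0=\infty$. If $(x_k,q_k)$ is eventually periodic, then $\sigma(M)\ge\frac78\delta\langle|q_k|\rangle$.

*Proof:* Let $\Lambda=\operatorname{diag}(1,\rho,\dots,\rho^{N-1})$ and $A_k=\Lambda Q_kX_k^T\Lambda^{-1}$. For $0\le j,l<N$, the $(j,l)$ entry of $A_k$ is $\rho^{j-l}q_{k-j}x_{k-l}$. Write $C$ for constants depending only on $N,\delta,B$.

Shifting the summation index shows that the $(j,l)$ entry of $\sum A_k$ is within $C$ of $\rho^{j-l}\sum q_kx_{k+j-l}$. For $j>l$ this has modulus at most $\rho\nu$. For $j<l$ it has modulus at most $\rho\nu+C$, by (4.1). Thus
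$$\Big\|\sum A_k-dI\Big\|\le\frac{\delta\nu}8+C,\qquad d=\sum q_kx_k\in[\delta\nu-B,\ \nu]. \tag{4.3}$$
Dividing by $n-m$ and letting $n\to\infty$ proves the last assertion. Also $\sum\|A_k\|\le C(\nu+1)$, since $Q_k\ne0$ for at most $N(\nu+1)$ of the indices.

By (4.3), there is an integer $L$ such that $\|I-\mu\sum A_k\|\le1-\mu\delta L/2$ whenever $\nu=L$ and $\mu L\le1$. Write $g(e)=(1+\eta(e))e$, where $\eta(e)\to0=\eta(0)$ as $e\to0$. Then
$$\Lambda W_{k+1}=\big(I-\mu(1+\eta_k)A_k\big)\Lambda W_k,\qquad \eta_k=\eta(X_k^TW_k).$$
Suppose that $|\eta_k|\le\eta_0\le1$. Over an interval with $\nu\le L$, the product of these matrices differs from $I-\mu\sum A_k$ by at most $C(\mu\eta_0L+\mu^2L^2)$. For small $\eta_0$ and $\mu$, its norm is at most 2, and at most $1-\mu\delta L/4$ when $\nu=L$.

Cutting $[m,n)$ into intervals with $\nu=L$ and one remainder gives (4.2) with $K=3\rho^{1-N}$. Finally, choose $r_0$ so that $|\eta(e)|\le\eta_0$ for $|e|\le\sqrt NKr_0$. Induction on $n$ then justifies the assumption on $\eta_k$. ∎

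### B. A Predictive Encoder

Let $1/\Delta$ be a positive integer, and let $\tilde x_k$ be $x_k$ rounded to a nearest multiple of $\Delta$. For a vector $v$ with entries in $\Delta\mathbb Z$, let $\operatorname{sh}_\Delta v$ be obtained by moving each nonzero entry a distance $\Delta$ toward zero. Then $\|\operatorname{sh}_\Delta v\|^2\le\|v\|^2-\Delta\|v\|$. Treating the cases $\|v\|\ge C_0/\Delta$ and $\|v\|<C_0/\Delta$ separately gives
$$\|v\|^2\le\|b\|^2+C_0\quad\Longrightarrow\quad\|\operatorname{sh}_\Delta v\|\le\max(\|b\|,\,C_0/\Delta). \tag{4.4}$$

Fix a gain $\gamma>0$ and a threshold $\tau\ge0$. With $Y_k=(\tilde x_{k-1},\dots,\tilde x_{k-N+1})^T$ and $b_0=0$, form the prediction residual $\varepsilon_k=\tilde x_k-\gamma b_k^TY_k$ and set
$$\begin{aligned}
q_k&=0, & b_{k+1}&=b_k, &&\text{if }|\varepsilon_k|<\tau,\\
q_k&=\operatorname{sgn}\varepsilon_k, & b_{k+1}&=\operatorname{sh}_\Delta(b_k+q_kY_k), &&\text{otherwise.}
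\end{aligned} \tag{4.5}$$
This encoder has $D=0$ and state $(b_k,Y_k)$. It is binary when $\tau=0$.

*Lemma 3:* For every input, $\|b_k\|\le(2/\gamma+N)/\Delta$, so the encoder is finite-state. There is a $B$, depending only on $N,\gamma,\Delta$, such that
$$\sum q_kx_k\ge\sum|q_k|\Big(|\varepsilon_k|-\frac{\gamma N}2-\Delta\Big)-B, \tag{4.6}$$
$$\Big|\sum q_kx_{k-j}\Big|\le2\Delta\nu+B\qquad(1\le j<N). \tag{4.7}$$
If a window satisfies (2.3) and $\Delta\sqrt N\le\sqrt\alpha/4$, then for every vector $b$ the window contains a $k$ with
$$|\tilde x_k-\gamma b^TY_k|\ge\tfrac34\sqrt\alpha. \tag{4.8}$$

*Proof:* When $q_k\ne0$ we have $\gamma q_kb_k^TY_k=q_k\tilde x_k-|\varepsilon_k|$. Therefore
$$\|b_{k+1}\|^2\le\|b_k+q_kY_k\|^2\le\|b_k\|^2+\frac2\gamma\big(q_k\tilde x_k-|\varepsilon_k|\big)+N.$$
The bound on $b_k$ follows from (4.4), and (4.6) follows by telescoping. The $j$th entry of $b_{k+1}-b_k$ is within $2\Delta|q_k|$ of $q_kx_{k-j}$, so a second telescoping gives (4.7).

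For (4.8), put $u=(1,-\gamma b^T)^T$. By (2.3), $|u^TX_k|\ge\sqrt\alpha\|u\|$ for some $k$ in the window. Rounding changes this by at most $\Delta\sqrt N\|u\|$, and $\|u\|\ge1$. ∎

In the next two proofs, once $\delta$ is chosen, $\Delta$ is the largest reciprocal of an integer with $2\Delta\le(\delta/8N)^N$. Then (4.7) gives the second half of (4.1), and $\Delta\le\delta/(16N)$.

*Theorem 1 (Three Levels):* For each $\alpha\in(0,1]$ there is an encoder with alphabet $\{-1,0,1\}$, no lookahead, and $O(N^2\log(N/\alpha))$ bits of memory, with the following properties.

i) For *every* input, (4.2) holds with $\delta=\sqrt\alpha/8$ and with $\mu^*,K,r_0$ independent of the input. In particular, $\|W_n\|\le K\|W_0\|$ if $\mu<\mu^*$ and $\|W_0\|\le r_0$.

ii) For every $T$ and every $(\alpha,T)$-exciting input, $\nu(m,n)\ge\lfloor(n-m)/T\rfloor$, so the decay in (4.2) is exponential.

iii) The encoder serves level $\alpha$.

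*Proof:* Use (4.5) with $\tau=\sqrt\alpha/2$, $\gamma=\tau/N$ and $\delta=\tau/4$. When $q_k\neq0$, the bracket in (4.6) is at least $\tau/2-\Delta\ge\delta$. Hence (4.1) holds, and Lemma 2 gives i).

If $q_k$ vanished throughout a window satisfying (2.3), then $b_k$ would be constant there. By (4.8), some $|\varepsilon_k|$ would exceed $\tau$, a contradiction. This proves ii). Applied to one period of a cycle, it also proves iii), by the last assertion of Lemma 2.

The state has $2N-2$ entries, each requiring $O(\log(1/\Delta))=O(N\log(N/\alpha))$ bits. ∎

*Theorem 2 (One Bit):* Let the alphabet be $\{-1,1\}$ and let $D=0$.

i) For each $\alpha$ and $T$ there is a finite-state encoder under which (2.1) is locally exponentially stable for all small $\mu$, uniformly over $(\alpha,T)$-exciting inputs.

ii) There is a single encoder, with infinite state set, such that for every PE input (2.1) is locally exponentially stable for all sufficiently small $\mu$. The bound on $\mu$ depends on the input.

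Both statements are global if $g$ is linear.

*Proof:* For i), use (4.5) with $\tau=0$, $\gamma=\sqrt\alpha/(8NT)$ and $\delta=\sqrt\alpha/(4T)$. In a window $[m,m+T)$ we have $\|b_k-b_m\|\le2T\sqrt N$, so $\gamma|(b_k-b_m)^TY_k|\le\sqrt\alpha/4$. By (4.8) with $b=b_m$, the window contains a $k$ with $|\varepsilon_k|\ge\sqrt\alpha/2$.

On any interval, therefore, $\sum|\varepsilon_k|\ge2\delta(n-m)-1$. Since $\gamma N/2+\Delta\le\delta$ and $\nu=n-m$, (4.6) yields (4.1). Lemma 2 applies.

For ii), store the exact samples and proceed in stages $\ell=1,2,\dots$. In stage $\ell$, run the encoder of i) with $T=\ell$ and $\alpha=\ell^{-2}$. As soon as $\ell$ consecutive regressors within this stage fail the test $\sum X_kX_k^T\ge I/\ell$, reset $b$ to zero and begin stage $\ell+1$.

A PE input passes every such test when $\ell$ is large, so some stage is final. All windows of length $\ell$ in that stage satisfy (2.3), and (4.1) holds there by the proof of i). Enlarging $B$ to cover the finite initial segment extends (4.1) to all $m\ge0$. ∎

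### C. Lookahead

With $D=N-1$, the encoder sees every sample that $q_k$ multiplies in the excitation matrix. It can then imitate LMS itself.

*Theorem 3:* For each $\alpha\in(0,1]$ there is an encoder with alphabet $\{-1,1\}$, lookahead $N-1$, and $O(N\log(N/\alpha))$ bits of memory, such that $\|M-R\|\le\alpha/2$ on every cycle. It serves level $\alpha$ with a margin of at least $\alpha/2$.

*Proof:* Let $\Delta=1/\lceil6N/\alpha\rceil$ and $U_k=(\tilde x_{k+N-1},\dots,\tilde x_{k-N+1})^T$. Starting from $b=0$, set
$$q_k=-\operatorname{sgn}(b_k^TU_k),\qquad b_{k+1}=\operatorname{sh}_{\Delta^2}\big(b_k+(q_k-\tilde x_k)U_k\big).$$
Since $|\tilde x_k|\le1$, we have $(q_k-\tilde x_k)b_k^TU_k\le0$. The squared norm of $b$ therefore grows by at most $8N$ before shrinking, and (4.4) gives $\|b_k\|\le8N/\Delta^2$. This proves the memory bound.

On a cycle $b_k$ is periodic, so each entry of $\langle(q_k-\tilde x_k)U_k\rangle$ has modulus at most $\Delta^2$. Removing the rounding, each entry of $M-R$ has modulus at most $3\Delta$. Thus $\|M-R\|\le\alpha/2$. If $R\ge\alpha I$, the symmetric part of $M$ is at least $\alpha I/2$. ∎

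*Remarks:*

a) These encoders do not preserve the sign of the data. The sign assumption of [1] is replaced by the average inequality in (4.1).

b) Each finite-state encoder above computes an inner product per sample, so it saves no arithmetic for a single filter. Its output does not depend on $W_k$ or $g$, and can be shared by all filters with the same input. The constants have not been optimized.

## V. Generic Counterexamples for Finite Memory

Throughout this section $N\ge3$ and the encoder is finite-state. The letters $c,C,c_1,c_2,c_3$ denote positive constants depending only on $N$ and $\mathcal A$.

The plan is to make $M$ singular with sinusoids, and then to push its zero eigenvalues to the left. The push comes either from small changes that the encoder cannot detect, or from feeding its output back into its input.

### A. Test Frequencies

Put $r=\lfloor(N-1)/2\rfloor$, so that $2r<N\le2r+2$. Fix a prime $p>\max(2r+2,|\mathcal A|^{2r})$. For $1\le j\le r+1$, let
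$$\theta_j=2\pi j/p,\qquad u_j=(1,e^{i\theta_j},\dots,e^{i(N-1)\theta_j})^T,\qquad G_j=\operatorname{Re}(u_ju_j^*).$$
Any $N$ of the vectors $u_j,\bar u_j$ are independent, by the Vandermonde determinant. Hence
$$G_1+\dots+G_{r+1}\ge cI. \tag{5.1}$$

For a proper subset $J$ of $\{1,\dots,r+1\}$, possibly empty, let $E_J$ be the span of the real and imaginary parts of the $u_j$ with $j\in J$. Let $\Pi_J$ be the orthogonal projector onto $E_J^\perp$, and put
$$V_J(z)=\prod_{j\in J}(1-2z\cos\theta_j+z^2).$$
Identify $v\in\mathbb R^N$ with the polynomial $v(z)=\sum_{l=0}^{N-1}v_lz^l$, and let $z$ act on sequences as the unit delay. Then $v^TX_k=(vx)_k$, and $v\in E_J^\perp$ exactly when $V_J$ divides $v$.

Define $P_J(z)=\sum_vv(z^{-1})v(z)$, the sum running over an orthonormal basis of $E_J^\perp$. On every cycle,
$$\operatorname{tr}(\Pi_JM)=\langle q\cdot P_Jx\rangle=\langle x\cdot P_Jq\rangle. \tag{5.2}$$
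On the unit circle $P_J=w_J|V_J|^2$, with $c\le w_J\le C$. Indeed, $V_J$ itself lies in $E_J^\perp$, so the quotients $v/V_J$ have no common zero.

*Lemma 4:* Every periodic $\mathcal A$-valued sequence $q$ satisfies $\langle(V_Jq)^2\rangle\ge c\langle q^2\rangle$. If $q\not\equiv0$, then $|(P_Jq)_k|\ge c$ for some $k$.

*Proof:* The case $J=\emptyset$ is immediate. Otherwise let $L=|\mathcal A|^{2r}<p$, and suppose that $(V_Jq)_k=0$ for $m<k\le m+L$. The $L+1$ vectors $(q_k,\dots,q_{k-2|J|+1})$ with $m\le k\le m+L$ are then successive images under a companion matrix whose eigenvalues are primitive $p$th roots of unity.

Two of these vectors coincide. No power of the matrix with exponent between 1 and $L$ has eigenvalue one, so the repeated vector is zero. The matrix is invertible, and hence $q_m=0$.

Each nonzero $q_m$ is thus followed within $L$ steps by a nonzero entry of $V_Jq$. These entries take values in a fixed finite set, which proves the first claim. If $q\not\equiv0$, then $\langle q\cdot P_Jq\rangle>0$. So $P_Jq\not\equiv0$, and its entries also lie in a fixed finite set. ∎

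*Lemma 5:* If $|J|=r$, there is a real polynomial $\Gamma_J$, whose coefficients have absolute sum at most $1/16$, such that every periodic $\mathcal A$-valued $q$ satisfies
$$\langle q\cdot P_Jz^{2r}\Gamma_Jq\rangle\ge c\langle q^2\rangle.$$

*Proof:* Write $V=V_J$ and set
$$\psi(z)=\sum_{V(\zeta)=0}\frac{\zeta+z}{\zeta-z},\qquad H=\frac1{1+\psi}.$$
The zeros $\zeta$ are simple and lie on the unit circle. Away from them, $\operatorname{Re}\psi\ge0$ in the closed disc, with equality on the circle. So $H/V$ is a real rational function with no zeros or poles in the closed disc. On the circle,
$$\operatorname{Re}H=|H|^2\ge c|V|^2,\qquad |1-H|\le1.$$
The function
$$H_n=H-\frac{1-(1-H)^n}{n}$$
is a polynomial in $H$ without constant or linear term. Hence $H_n/V^2$ is analytic on the closed disc, and $\operatorname{Re}H_n\ge c|V|^2-2/n$ on the circle.

Take $n$ large, truncate the Taylor series of $H_n/V^2$, and rescale. For any $\epsilon>0$ this gives a real polynomial $\Gamma$ with
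$$\operatorname{Re}(V^2\Gamma)\ge|V|^2-\epsilon\qquad(|z|=1).$$
Since $V$ is palindromic of degree $2r$, we have $z^{2r}P_J=w_JV^2$ on the circle. Parseval's identity now gives
$$\langle q\cdot P_Jz^{2r}\Gamma q\rangle\ge(\min w_J)\langle(Vq)^2\rangle-\epsilon(\max w_J)\langle q^2\rangle.$$
By Lemma 4 this is at least $c\langle q^2\rangle$ for small $\epsilon$. Take $\Gamma_J$ to be a small positive multiple of $\Gamma$. ∎

### B. Tone Cycles and Undetected Changes

*Lemma 6:* Given $t_1,t_2\in(0,1/16]$, there is an amplitude $a\in[1/4,1/2]$ with the following property. For every number $y=a\cos(2\pi l/p)$ with $l\in\mathbb Z$, every state $s$, and $t\in\{t_1,t_2\}$, there are increments $h$ of both signs with
$$c|S|^{-2}t\le|h|\le t,\qquad \Phi(s,y+h)=\Phi(s,y).$$

*Proof:* Let $\eta\in(0,1)$. Fix $t$, a state $s$, a value of $\Phi$, and a sign. Call $y\in[-1,1]$ bad if $\Phi(s,y)$ has this value but no increment of this sign with $\eta t\le|h|\le t$ preserves it.

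Two bad points in an interval of length $t$ are less than $\eta t$ apart, since otherwise one of them would supply an increment for the other. Covering $[-1,1]$ by at most $3/t$ such intervals shows that the bad points have outer measure at most $3\eta$.

There are at most $4|\mathcal A||S|^2$ choices of the fixed data. No $\cos(2\pi l/p)$ vanishes, because $p$ is odd. The excluded amplitudes therefore have outer measure at most $C|S|^2\eta$, which is less than $1/4$ for $\eta=c|S|^{-2}$. ∎

With such an amplitude, start the encoder in $S_0$ and apply the tone $y^j_k=a\cos(\theta_jk)$. The pair $(s_k,\ k\bmod p)$ eventually repeats. This gives a *tone cycle* $\mathcal T_j$, whose period is a multiple of $p$ and at most $p|S|$. Direct calculation gives
$$M(\mathcal T_j)=\operatorname{Re}(\beta_ju_ju_j^*),\qquad \beta_j=a\langle q_ke^{i\theta_jk}\rangle. \tag{5.3}$$

Suppose that $J$ is a proper subset and that $\beta_j\ne0$ for $j\in J$. The matrix $M_J=\sum_{j\in J}M(\mathcal T_j)$ factors as $U\operatorname{diag}(\beta_j/2,\bar\beta_j/2)\,U^*$, where $U$ has the independent columns $u_j,\bar u_j$. Since $\|M(\mathcal T_j)\|\le N|\beta_j|$, it satisfies the hypothesis of Lemma 1 with $E=E_J$ and
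$$\kappa=C\big/\min_{j\in J}\|M(\mathcal T_j)\|. \tag{5.4}$$

To *move a sample at scale $t$* in a tone cycle of period $n$ means to add an increment $h$ from Lemma 6 to one sample $x_k$ in each period. The states and outputs do not change, so the result is again a cycle. Its excitation matrix changes by a matrix $Z$ with $\|Z\|\le N|h|/n$, and (5.2) gives $\operatorname{tr}(\Pi_JZ)=h(P_Jq)_k/n$.

If $q\not\equiv0$, Lemma 4 lets us choose $k$ and the sign of $h$ so that
$$\operatorname{tr}(\Pi_JZ)\le-c|h|/n. \tag{5.5}$$
Lemma 1 and (5.4) then give
$$\sigma(M_J+Z)<0\qquad\text{if}\quad t\le c_1\min_{j\in J}\|M(\mathcal T_j)\|, \tag{5.6}$$
with no restriction on $t$ when $J$ is empty.

The first consequence is that no single finite-state encoder serves every level.

*Theorem 4:* Every finite-state encoder, with any lookahead, has a cycle with $R\ge c|S|^{-11}I$ and $\sigma(M)\le0$. If $0\notin\mathcal A$, the cycle can be chosen with $\sigma(M)<0$.

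*Proof:* Apply Lemma 6 with $t_1=1/16$ and $t_2=c_1c_2|S|^{-3}$, where $c_2$ is small. Move one sample of $\mathcal T_1$ as follows.

i) If $q\equiv0$, move any sample at scale $t_1$. Then $M=0$.

ii) If $q\not\equiv0$ and $\|M(\mathcal T_1)\|\le c_2|S|^{-3}$, use scale $t_1$ and $J=\emptyset$. By (5.5), $\operatorname{tr}Z\le-c|S|^{-3}$. For small $c_2$, the new excitation matrix has negative trace.

iii) Otherwise use scale $t_2$ and $J=\{1\}$, and apply (5.6).

In each case $|h|\ge c|S|^{-5}$. All $n$ Fourier coefficients of the new input have modulus at least $|h|/n$. Since $N<n\le p|S|$, Parseval's identity gives $R\ge(h^2/n)I\ge c|S|^{-11}I$. ∎

### C. A Bound Independent of the Memory

*Theorem 5:* There is an $\alpha_0>0$, depending only on $N$ and $\mathcal A$, such that for every finite-state encoder with $D<2\lfloor(N-1)/2\rfloor$:

i) the encoder does not serve level $\alpha_0$ with a margin;

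ii) if $0\notin\mathcal A$, it has a cycle with $R\ge\alpha_0I$ and $\sigma(M)<0$.

*Proof:* There are finitely many output sequences of period at most $p|S|$. By (5.3), the nonzero values of $\|M(\mathcal T_j)\|$ have a lower bound $m_0>0$ independent of $a\in[1/4,1/2]$. Choose $a$ by Lemma 6 with $t_1=t_2=\min(1/16,c_1m_0)$.

Say that a cycle is *built on tone $j$* if its input is everywhere within $1/16$ of $y^j$. Its Fourier coefficient at $\theta_j$ then has modulus at least $a/2-1/16\ge1/16$, so
$$R\ge G_j/128. \tag{5.7}$$

For each $j$, let $J(j)$ be the complement of $\{j\}$ and pick $j'\in J(j)$. Starting in $S_0$, generate the input by the feedback law
$$x=y^{j'}-z^{2r}\Gamma_{J(j)}\,q.$$
This input stays in $[-1,1]$. The law is well defined because $x_{k+D}$ involves outputs only up to time $k+D-2r<k$. The encoder state, the phase $k\bmod p$, and finitely many past outputs form a finite deterministic system. The loop therefore reaches a cycle $\mathcal C_j$, built on tone $j'$.

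The filter $P_{J(j)}$ annihilates $y^{j'}$. By (5.2), Lemma 5, and the bound $\|M\|\le N\langle|q|\rangle\le C\langle q^2\rangle$,
$$\operatorname{tr}\big(\Pi_{J(j)}M(\mathcal C_j)\big)\le-c\langle q^2\rangle\le-c_3\|M(\mathcal C_j)\|, \tag{5.8}$$
where we may take $c_3\le1$. In particular, $M(\mathcal C_j)\ne0$ if $0\notin\mathcal A$.

Among all the cycles $\mathcal T_l$ and $\mathcal C_l$, let $\mathcal C_*$ minimize $\|M\|$, and call the minimum $m$. Let $j$ be the tone on which $\mathcal C_*$ was built, and put $J=J(j)$. This cycle will supply the excitation that the tones in $J$ lack. There are two cases.

*Case $m>0$.* For $0<\lambda\le1$, let $\lambda'=c_3\lambda/(2N)$ and
$$Z=\frac{\lambda m}{\|M(\mathcal C_j)\|}M(\mathcal C_j)+\lambda'M(\mathcal C_*).$$
Then $\|Z\|\le2\lambda m$, and (5.8) gives $\operatorname{tr}(\Pi_JZ)\le-c_3\lambda m/2$. By (5.4) we may take $\kappa=C/m$. Lemma 1 gives $\sigma(M_J+Z)<0$ as soon as
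$$c_3\lambda m/2>16NC\lambda^2m.$$
The factor $m$ cancels, so $\lambda$ can be fixed in terms of $N$ and $\mathcal A$ alone.

The matrix $M_J+Z$ combines $r+2$ cycles with weights at most one. The cycles $\mathcal T_l$ with $l\in J$ have weight one, and $\mathcal C_*$ has weight $\lambda'$. After the weights are normalized, (5.1) and (5.7) show that the corresponding combination of correlation matrices is at least $cI$.

*Case $m=0$.* Give equal weights to $\mathcal C_*$ and the $\mathcal T_l$ with $l\in J$. The combined correlation matrix is again at least $cI$. The combined excitation matrix vanishes on $E_J^\perp$, so it has $\sigma\le0$.

If $0\notin\mathcal A$, then $\mathcal C_*=\mathcal T_j$, and $J'=\{l:M(\mathcal T_l)\ne0\}$ is a proper subset. Move a sample of $\mathcal T_j$ at scale $t_1$ so that (5.6) holds for $J'$. The combined excitation matrix becomes $(M_{J'}+Z)/(r+1)$, which has $\sigma<0$. The moved cycle is still built on tone $j$, so the bound on the correlation matrix persists.

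In both cases we have a convex combination with $R\ge cI$ and $\sigma(M)\le0$, the latter strictly if $0\notin\mathcal A$. Splicing and continuity of eigenvalues prove the theorem with $\alpha_0=c/2$. ∎

The preceding theorems combine into the classification.

*Corollary:* Let $N\ge3$, let $\mathcal A\subset[-1,1]$ be finite and contain $\pm1$, and fix $D$. If $N$ is even, assume $D\ne N-2$.

i) Each level $\alpha\in(0,1]$ is served by some finite-state encoder if and only if $0\in\mathcal A$ or $D\ge N-1$.

ii) Each level is served with a margin by some finite-state encoder if and only if $D\ge N-1$.

iii) When these conditions hold, the least memory required is $\Theta(\log(1/\alpha))$ bits as $\alpha\to0$.

*Proof:* The encoders of Theorems 1 and 3 use only rounded samples, so surplus lookahead can be removed by a finite buffer. This gives sufficiency and the upper bound on memory. Theorem 5 gives necessity. By Theorem 4, serving level $\alpha$ requires $|S|\ge c\alpha^{-1/11}$. ∎

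*Remarks:*

a) Since $R\le NI$, the inputs of Theorem 5 have condition number at most $N/\alpha_0$. Their periods may be very long and their rates of divergence very small, both depending on the encoder. There is no conflict with Theorem 2 i), where the window $T$ is fixed before the encoder is designed.

b) For $N\ge3$, the encoder of Theorem 1 has no margin when $\alpha$ is small. Theorem 5 i) shows that every finite-state encoder without lookahead shares this limitation.

## VI. Examples

*Example 1 Revisited:* Take $N=3$ and the input that repeats $(1,-\frac13,-\frac13)$, which is the counterexample of [1] scaled to unit amplitude. The eigenvalues of $R$ are $\frac1{27},\frac{16}{27},\frac{16}{27}$. For the signed regressor, those of $M$ are $-\frac19,\frac89,\frac89$.

Now use the encoder of Theorem 2 i), designed for this input. Since the period is three, each future sample equals a past one. By (4.7), every off-diagonal entry of $M$ has modulus at most $2\Delta$, while the diagonal entries equal some $d\ge\delta$. Solving for the average outputs at the three phases gives
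$$\tfrac{9d}4\,(2,1,1)+O(\Delta).$$
The encoder thus stabilizes the algorithm by reporting $+1$ more often than $-1$, even at the negative samples.

*Example 2 Revisited:* For $N\ge3$, Theorem 5 ii) applies to all of these circuits with the same $\alpha_0$. Lengthening the dither sequence or raising the order of the modulator cannot make excitation level $\alpha_0$ sufficient for stability. Truly random dither, independent of the input, lies outside the model (2.2).

*Example 3 Revisited:* Let $N\ge3$ and $D=0$. A midrise alphabet of any fixed word length has an excitation level that no finite-state logic can serve. The three-level midtread alphabet can serve any prescribed level. In this respect a zero level is worth more than any fixed number of extra bits.

## VII. Conclusions

The generic instability of LMS with quantized data depends on the assumption that the quantizer is memoryless. For bounded inputs and small step sizes, a causal one-bit encoder with unlimited memory makes the ordinary persistence of excitation condition sufficient for local exponential stability. It does so by making the excitation matrix nearly triangular.

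With finite memory and odd $N\ge3$, every excitation level can be served exactly when a zero output or $N-1$ samples of lookahead are available, and a margin at every level requires the lookahead. We have not settled lookahead $N-2$ for even $N$, nor the best dependence of the memory on $N$.
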